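# A Phase Transition in Compiling Chain Classifiers into Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the typical size of the ordered decision graph of a Bayesian network classifier whose features are attached to a chain of binary hidden nodes. The known bound for such classifiers is $O(2^{n/2})$, where $n$ is the number of features. We show that random CPTs lead to a phase transition. On one side, the size stays bounded as $n$ grows, for almost every classification threshold. On the other side, a set of thresholds of positive measure requires exponential size. We find the exact exponent, which is always below that of the known bound. We also prove that no variable order improves on it, even an order chosen after seeing the CPTs and the threshold. Finally, we study some concrete families. In particular, if all CPTs are uniformly random, then the expected number of decision nodes is at most 18, for any number of features.

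## 1 Introduction

A Bayesian network classifier defines a Boolean function of its features. Once this function is available as an *Ordered Decision Diagram (ODD)*, many explanation and verification queries become tractable. Compilation algorithms are known for Naive Bayes classifiers (Chan and Darwiche 2003), latent trees (Shih, Choi, and Darwiche 2018), and arbitrary networks (Shih, Choi, and Darwiche 2019). The last algorithm reads the features in a *block ordering*, where after each block a binary *splitting node* separates the features already read from the rest. For blocks of bounded size, it produces $O(2^{n/2})$ nodes. Its authors observed that the ODDs in their experiments were far below the bounds, and that size depended strongly on the threshold.

This suggests a question: *how large is the ODD for typical CPTs and a typical threshold?* The bound treats a sequence of splitting nodes just like the single class node of a Naive Bayes classifier. Yet each splitting node is only a noisy copy of the previous one, so distant features have an exponentially small effect on the posterior. On the other hand, exponentially many instances may come close to the threshold, and an exact compilation must get all of them right.

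We show that either effect can win, and we determine the outcome for *chain classifiers*, which have one feature per splitting node. In particular, the distribution of the CPTs defines a *branching rate* $\tau$. If $\tau<0$, the ODD size averaged over thresholds stays bounded. If $\tau>0$, there is also a *resolution rate* $\rho$, and the average size is

$$e^{\kappa n+o(n)},\qquad \frac1\kappa=\frac1\tau+\frac1\rho .$$

This holds for the block ordering, and it still holds if the best order is chosen separately for each threshold.

Previous lower bounds concern specially constructed linear threshold functions. These can require $\Omega(2^{n/2})$ nodes under a given order (Hosaka et al. 1997), and $2^{\Omega(n^{1-\epsilon})}$ nodes under every order (Takenaga, Nouzoe, and Yajima 1997). Chubarian, Joyce, and Turán (2025) obtained polynomial-size diagrams for classifiers of bounded treewidth by allowing errors. Zhang and Darwiche (2026) gave an exact compiler that is much faster in practice, with exponential worst-case bounds. Closest in spirit is the work of de Colnet, Laarman, and Lee (2026) on random 2-CNFs. They proved transitions between polynomial size and size at least $\exp(n^d)$ for some $d>0$, without determining the exponent.

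Section 2 defines random chain classifiers. Section 3 introduces the two rates, and Section 4 uses them to bound the size under the block ordering. Section 5 gives the matching lower bound and the phase transition. Section 6 is a case study of three families, and Section 7 concludes. Proofs appear in the Appendix.

## 2 Background

We begin with the classifiers and the size measures that we study.

### Chain Classifiers

**Definition 1** *A **chain classifier** has binary nodes $C=H_0\to H_1\to\cdots\to H_n$ and binary features $X_1,\ldots,X_n$, where $H_j$ is the only parent of $X_j$. The parameters of **level** $j$ are*

$$a_j=Pr(H_j{=}1\mid H_{j-1}{=}1),\qquad b_j=Pr(H_j{=}1\mid H_{j-1}{=}0),$$
$$p_j=Pr(X_j{=}1\mid H_j{=}1),\qquad q_j=Pr(X_j{=}1\mid H_j{=}0).$$

Node $H_{j+1}$ d-separates $X_{j+1},\ldots,X_n$ from $C,X_1,\ldots,X_j$. It is therefore a splitting node, and $X_1,\ldots,X_n$ is a block ordering with one feature per block.

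The *score* of an instance is

$$L(\mathbf x)=\ln\frac{Pr(\mathbf x\mid C{=}1)}{Pr(\mathbf x\mid C{=}0)}.$$

The usual rule $Pr(C{=}1\mid\mathbf x)\ge T$ is equivalent to $L(\mathbf x)\ge t$, where $t$ is the log-odds of $T$ minus the prior log-odds. We refer to $t$ as the threshold.

**Definition 2** *A distribution over $(a,b,p,q)$ is **regular** if it has a bounded density and its support is a compact subset of $(0,1)^4$ on which $a\ne b$ and $p\ne q$. A **random chain** draws levels $1,2,\ldots$ independently from a regular distribution.*

The first $n$ levels of a random chain give a classifier with $n$ features. Theorems 1–4 concern random chains, and their probabilities refer to the draw of the CPTs.

### Ordered Decision Diagrams

For each order $\pi$ of the features, the decision function has a unique reduced ODD (Bryant 1986). Let $S^\pi_n(t)$ be its number of non-sink nodes. We write $S_n(t)$ for the size under the block ordering, which is the size returned by the algorithm of Shih, Choi, and Darwiche (2019) on that ordering. We write $S_n^*(t)=\min_\pi S_n^\pi(t)$.

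The scores of a random chain lie in a fixed bounded interval, and outside it $S_n(t)=0$. For a fixed prior, $\int S_n(t)\,dt$ is therefore within a constant factor of the average size over $T\in(0,1)$. We use $|\cdot|$ for the cardinality of a finite set and for the Lebesgue measure of a set of reals.

## 3 Undecided Subclassifiers

Our analysis follows the score backward along the chain. Let

$$w_{j,1}=\ln\frac{p_j}{q_j},\qquad w_{j,0}=\ln\frac{1-p_j}{1-q_j},\qquad \phi_j(z)=\ln\frac{a_je^z+1-a_j}{b_je^z+1-b_j},$$

and let $f_{j,x}(y)=\phi_j(y+w_{j,x})$. We call an instantiation $\mathbf u=x_i\ldots x_j$ of consecutive features a *word*, and write $f_{\mathbf u}=f_{i,x_i}\circ\cdots\circ f_{j,x_j}$. Summing out $H_n,\ldots,H_1$ in turn gives

$$L(\mathbf x)=f_{\mathbf x}(0).\tag{1}$$

This view of inference as iterated maps goes back to Blackwell (1957). Each $\phi_j$ is strictly monotone and bounded, with $\phi_j(0)=0$, $\phi_j'(0)=a_j-b_j$ and $|\phi_j'|<1$.

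After observing a prefix $\mathbf u$, we are left with the subclassifier that tests $f_{\mathbf u}(f_{\mathbf v}(0))\ge t$ on the remaining word $\mathbf v$. Its decision is already fixed unless $t$ lies in the range of $f_{\mathbf u}$, which is a short interval. The next definition measures these intervals.

**Definition 3** *The **slope** of a word is $\|\mathbf u\|=|f_{\mathbf u}'(0)|$. For an interval $I$ of levels and $0\le s\le1$, let $Z_I(s)=\sum_{\mathbf u}\|\mathbf u\|^s$, where $\mathbf u$ ranges over the words on $I$.*

**Theorem 1** *There is a non-random, continuous, decreasing function $P$ such that almost surely $\ln Z_I(s)=|I|P(s)+o(n)$, uniformly over $I\subseteq[1,n]$ and $0\le s\le 1$.*

The function $P$ is known in fractal geometry as the *pressure*, and Theorem 1 follows by standard arguments (Falconer 1997). We use it to define our rates.

**Definition 4** *The **branching rate** is $\tau=P(1)$. If $\tau>0$, the **resolution rate** $\rho$ and the **compilation rate** $\kappa$ are*

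$$\rho=\min_{0\le s<1}\frac{P(s)}{1-s},\qquad \kappa=\frac{\tau\rho}{\tau+\rho}.$$

Informally, about $e^{\tau j}$ subclassifiers remain undecided after $j$ features, and the remaining features can tell about $e^{\rho(n-j)}$ of them apart. The two quantities meet at $e^{\kappa n}$. Since $\tau<P(0)=\ln2$ and $\rho\le\ln 2$, we always have $e^\kappa<\sqrt2$.

## 4 Reachable Equivalence Intervals

We next bound the size under the block ordering. Fix $j$, and sort the values $f_{\mathbf v}(0)$ of the words $\mathbf v$ on $[j+1,n]$. We call an open interval between consecutive values a *gap*. Up to a change of coordinates, the gaps are the equivalence intervals of Chan and Darwiche (2003) and Shih, Choi, and Darwiche (2019). The known bound counts all of them, whereas we count those that the threshold reaches.

Suppose that $t$ is not a score. If the subclassifier of a word $\mathbf u$ on $[1,j]$ is not constant, then $t\in f_{\mathbf u}(G)$ for some gap $G$. Its decision function is determined by $G$ and by whether $f_{\mathbf u}$ is increasing. The number $M_j(t)$ of nodes labeled $X_{j+1}$ therefore satisfies

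$$\int M_j(t)\,dt\le2\sum_G\Big|\bigcup_{\mathbf u}f_{\mathbf u}(G)\Big|.\tag{2}$$

A large gap is counted only once, however many prefixes reach it, while a small gap is rarely reached. Balancing these two savings gives the following bound.

**Theorem 2** *Almost surely, $\int S_n(t)\,dt$ is bounded in $n$ if $\tau<0$, is at most $e^{o(n)}$ if $\tau=0$, and is at most $e^{\kappa n+o(n)}$ if $\tau>0$.*

## 5 From the Block Ordering to Arbitrary Orders

The block ordering depends only on the network structure. One might expect to do better by consulting the CPTs and the threshold. Our main result is that this does not improve the exponent.

**Theorem 3** *Suppose $\tau>0$. For every $\eta>0$ there is a $c>0$ with the following property. For every $\epsilon>0$ and all sufficiently large $n$, with probability at least $1-\eta$,*

$$\big|\{t: S_n^*(t)\ge e^{(\kappa-\epsilon)n}\}\big|\ge c.$$

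Together, Theorems 2 and 3 show that $\frac1n\ln\int S_n(t)\,dt$ and $\frac1n\ln\int S^*_n(t)\,dt$ both converge to $\kappa$ in probability.

The proof faces three difficulties.

- An arbitrary order has no equivalence intervals. We instead compare two nearby thresholds. If both have small ODDs, then the instances whose scores lie between them form a matrix of low rank. We find a large identity submatrix in it, following the rank method of Mehlhorn and Schmidt (1982).
- The argument must cover all $n!$ orders, but one unlucky CPT can create many near-ties between scores. We show that, with overwhelming probability, it suffices to fix fewer than $\sqrt n$ features to remove such effects.
- The order may depend on the threshold. We use an initial portion of the chain to turn one threshold into many, all of which must be served by the same order. This step adapts a second-moment argument for random iterated function systems (Peres, Simon, and Solomyak 2006).

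We can also describe individual thresholds. Let $\Lambda$ be the set of limits $\lim_n L(x_1\ldots x_n)$, taken over all infinite sequences of feature values.

**Theorem 4** *The following hold almost surely.*

1. *For each $t\notin\Lambda$, the ODD under the block ordering is the same for all sufficiently large $n$.*
2. *If $\tau<0$, then $|\Lambda|=0$.*
3. *If $\tau>0$, then $|\Lambda|>0$, and almost every $t\in\Lambda$ satisfies*
$$\limsup_n\tfrac1n\ln S_n^*(t)=\limsup_n\tfrac1n\ln S_n(t)=\kappa .$$

According to this theorem, when $\tau\neq0$ there are only two behaviors outside a null set of thresholds. Either the ODD stops growing, or it grows at the full rate $\kappa$. The threshold selects the behavior but has no effect on the rate.

## 6 Case Study: Locating the Transition

We now consider three families. The first draws every CPT uniformly at random. This distribution is not regular, but it admits a direct calculation.

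**Theorem 5** *If all $a_j,b_j,p_j,q_j$ are independent and uniform on $(0,1)$, then $\mathbb E\,S_n(t)\le18\,e^{-|t|}$ for every $n$ and every $t$.*

Almost surely, every feature of such a classifier influences the posterior. Nevertheless, the expected number of features that can ever influence the decision is at most 18. The proof does not merge equivalent subclassifiers. It only stops when the states of a splitting node agree on the decision, which is the test used by Zhang and Darwiche (2026).

The second family is close to a symmetric chain, in which each hidden node flips its parent with probability $\zeta$ and each feature misreports its parent with probability $\nu$.

**Theorem 6** *Let $0<\zeta,\nu<\frac12$. Every regular distribution supported close enough to $(1-\zeta,\zeta,1-\nu,\nu)$ has $\tau<0$ if $\zeta>\nu(1-\nu)$, and has $\tau>0$ if $\zeta<\nu(1-\nu)$.*

For features with a 20% error rate, the transition thus occurs at a flip probability of 16%. The same curve is known to mark where an optimal filter begins to overrule its latest observation (Ordentlich and Weissman 2006; Bechhoefer 2015). The underlying change from disjoint to overlapping maps also appears in random-field Ising chains (Bruinsma and Aeppli 1983). By Theorem 4, this curve also separates bounded from exponential compilations.

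The third family has weak features, and here the exponent has a closed form.

**Theorem 7** *Consider regular distributions with a fixed marginal on $(a,b)$, and let $\lambda=\exp\mathbb E\ln|a-b|$. As the largest possible value of $|w_{j,x}|$ tends to zero, $\tau\to\ln(2\lambda)$. If $\lambda>\frac12$, then*

$$\frac{\kappa}{\ln 2}\to\frac{\ln(2\lambda)}{\ln(4\lambda)}.$$

In this limit, the average size is bounded for $\lambda<\frac12$, about $2^{0.21n}$ for $\lambda=0.6$, and about $2^{0.40n}$ for $\lambda=0.8$. As $\lambda\to1$, the exponent approaches $\frac12$. Hence no choice of orders can lower the constant $\frac12$ for chain classifiers as a class, although no regular distribution attains it.

## 7 Conclusion

We showed that the ODD of a random chain classifier undergoes a transition from bounded to exponential size. We determined the exponent and proved that the block ordering attains the best exponent of any order. We also located the transition in two families, and showed that uniformly random CPTs give constant expected size. Our lower bound uses independent levels with one feature each. It does not cover CPTs that are tied across levels, or blocks with arbitrary internal structure. At $\tau=0$, we have only shown that the average size is subexponential.

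## A Proofs

The map $(p,q)\mapsto(w_0,w_1)$ is injective with non-zero Jacobian on $p\ne q$. So under a regular distribution, $(a_j,b_j,w_{j,0},w_{j,1})$ has a bounded density supported in a compact set $\Theta=Q\times[-W,W]^2$. Here $W$ is an integer and $Q\subset(0,1)^2$ avoids $a=b$. Equation 1 defines scores and ODD sizes at every point of $\Theta^n$, whether or not that point comes from CPTs. Fix a compact interval $J$ containing all points within distance 1 of the range of any $\phi$ with $(a,b)\in Q$.

On $\Theta\times J$, the quantity $|f_{j,x}'|$ is bounded away from 0 and 1, and both $f_{j,x}$ and $\ln|f'_{j,x}|$ are Lipschitz. Two orbits under the same maps therefore approach each other geometrically. Orbits of 0 under $\delta$-close parameters stay $O(\delta)$-close. The chain rule now gives two facts, for a constant $D$.

- **(F1)** For all $y\in J$, $\|\mathbf u\|/D\le|f_{\mathbf u}'(y)|\le D\|\mathbf u\|$. In particular, $\|\mathbf{uv}\|$ is within a factor $D$ of $\|\mathbf u\|\,\|\mathbf v\|$.
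- **(F2)** Changing each parameter by at most $\delta$ changes $\ln\|\mathbf u\|$ by $O(\delta)$ times the length of $\mathbf u$.

**Proof of Theorem 1** By F1, $\ln Z_I(s)$ is additive over adjacent intervals up to an error of $\ln D$. Cut $[1,n]$ into pieces of a fixed length $d$ and apply the strong law of large numbers. Almost surely, every limit point of $\frac1n\ln Z_{[1,n]}(s)$ is within $\frac{\ln D}{d}$ of $\frac1d\mathbb E\ln Z_{[1,d]}(s)$. Letting $d\to\infty$ shows that both sequences converge to a constant $P(s)$.

These functions of $s$ have derivatives in a fixed compact subset of $(-\infty,0)$. So the convergence is uniform, and $P$ is continuous and decreasing. A general interval is the difference of two initial intervals. □

**Proof of Theorem 2** Each term of the sum in Equation 2 is at most $\min(|J|,\,D|G|Z_{[1,j]}(1))$. So for $0\le s\le1$,

$$\int M_j(t)\,dt\le O(1)\,Z_{[1,j]}(1)^s\sum_G|G|^s.$$

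Taking $s=1$ gives $O(Z_{[1,j]}(1))=e^{\tau j+o(j)}$, independently of $n$. This settles $\tau\le0$. For $\tau>0$, it also handles all $j\le\kappa n/\tau$.

For the other levels, consider the words on $[j+1,n]$, and give the edge between $\mathbf v$ and $\mathbf v'$ the cost $|f_{\mathbf v}(0)-f_{\mathbf v'}(0)|^s$. The path through the words in sorted order is a minimum spanning tree, and its cost is at least $\sum_G|G|^s$. Another spanning tree joins $\mathbf z00\ldots0$ to $\mathbf z10\ldots0$ for every proper prefix $\mathbf z$, at cost $O(\|\mathbf z\|^s)$. Hence

$$\sum_G|G|^s\le O(1)\sum_{i=j}^{n-1}Z_{[j+1,i]}(s)\le e^{P(s)(n-j)+o(n)}.$$

Choose $s$ with $P(s)=(1-s)\rho$. The exponent $s\tau j+P(s)(n-j)$ equals $\kappa n$ at $j=\kappa n/\tau$. It is non-increasing in $j$ because $P(s)\ge\tau$. Summing over $j$ completes the proof. □

The proof of Theorem 3 needs three lemmas. Until the end of that proof, we assume $\tau>0$, and the asymptotic error bounds are non-random.

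By Theorem 1, there is a sequence $\Delta_n=o(n)$ with $\Delta_n\ge\sqrt n$ that bounds the error in that theorem with probability $1-o(1)$. Call a point of $\Theta^n$ *typical* if it meets this bound. Let $k=\lfloor(n/\Delta_n)^{1/3}\rfloor$, which tends to infinity. Cut $[1,n]$ into $k$ nearly equal *segments*, and each segment into $k$ nearly equal *pieces*. At a typical point, every segment or piece $I$ has $\ln Z_I(s)=(1+o(1))|I|P(s)$.

**Lemma 1**

*(a) Every interval $I$ has a non-empty set $\mathcal U$ of words such that $|\mathcal U|\,\|\mathbf u\|\ge Z_I(1)/(1+|I|)$ for all $\mathbf u\in\mathcal U$.*

*(b) At a typical point, every segment $I$ has a set $\mathcal U$ of at least $e^{(\rho-o(1))|I|}$ words such that $|\mathcal U|\,\|\mathbf u\|\ge e^{-o(|I|)}$ for all $\mathbf u\in\mathcal U$.*

**Proof** (a) List the words $\mathbf u_1,\mathbf u_2,\ldots$ by decreasing slope. Since $\sum_{r\le2^{|I|}}1/r\le1+|I|$, some $r$ has $r\|\mathbf u_r\|\ge Z_I(1)/(1+|I|)$. Take the first $r$ words.

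(b) On a piece $I'$, consider the distribution $\|\mathbf u\|^s/Z_{I'}(s)$. Let $h_s$ be its entropy and $\chi_s$ its mean of $-\ln\|\mathbf u\|$, so that $h_s-s\chi_s=\ln Z_{I'}(s)$. In particular, $h_1>\chi_1$. If $h_0\ge\chi_0$, choose $s=0$. Otherwise, choose $s\in(0,1)$ with $h_s=\chi_s$. In both cases $h_s\ge\chi_s$, and

$$h_s=\frac{\ln Z_{I'}(s)}{1-s}\ge(\rho-o(1))|I'|.$$

Sample the pieces of $I$ independently from the chosen distributions. The negative log-probability of the sample, and the sum of the negative log-slopes of its pieces, have means $h\ge\chi$. Each is a sum of $k$ independent terms of size $O(|I|/k)$. By Chebyshev's inequality, both are within $O(|I|/\sqrt k)$ of their means with probability at least $\frac12$. Let $\mathcal U$ consist of the words for which this happens. Then $|\mathcal U|\ge e^{h-o(|I|)}$, and by F1 each of its words has slope at least $e^{-\chi-o(|I|)}$. □

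For the next lemma, let $\xi_1,\ldots,\xi_n$ be independent random variables, and fix positive numbers $\beta_1,\ldots,\beta_n$. An *event of level $i$* depends only on $\xi_i,\ldots,\xi_n$, and has conditional probability at most $\beta_i$ given $\xi_{i+1},\ldots,\xi_n$. The sure event has level $n+1$, with $\beta_{n+1}=1$. A *test* is a pair of events with specified levels $i<i'$. It has *weight* $\beta_i\beta_{i'}$, and it *passes* if both events occur.

**Lemma 2** *Fix a finite family of tests and $K\ge n$. Except with probability at most $2^n(n/K)^{\sqrt n}$, there is a set $Y\subseteq[1,n]$ with $|Y|<\sqrt n$ such that the number of passing tests with both levels outside $Y$ is at most $K^2$ times the total weight of the family.*

**Proof** Let $T_{ii'}$ count the tests with levels $i<i'$. Let $T'_{ii'}$ count those whose second event occurs, and let $T''_{ii'}$ count those that pass. Put $j$ in $Y$ if $T'_{ij}>K\beta_jT_{ij}$ for some $i<j$, or if $T''_{ji'}>K\beta_jT'_{ji'}$ for some $i'>j$. Then $T''_{ii'}\le K^2\beta_i\beta_{i'}T_{ii'}$ whenever $i,i'\notin Y$.

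The event $j\in Y$ depends only on $\xi_j,\ldots,\xi_n$. By Markov's inequality, its conditional probability given $\xi_{j+1},\ldots,\xi_n$ is at most $n/K$. So any fixed $\lceil\sqrt n\rceil$ levels all lie in $Y$ with probability at most $(n/K)^{\sqrt n}$. There are at most $2^n$ such sets of levels. □

**Lemma 3** *Let $0<\epsilon<\kappa/5$. With probability $1-o(1)$, there is a set $E\subseteq J$ that contains no score, has $|E|\ge e^{-o(n)}$, and satisfies the following. For every order $\pi$, the set*

$$E_\pi=\{t\in E: S_n^\pi(t)\le e^{(\kappa-5\epsilon)n}\}$$

*has measure at most $e^{-\epsilon n+o(n)}$.*

**Proof** Partition $[-W,W]$ into intervals of length $1/n$. A *cell* of $\Theta^n$ fixes all $a_j,b_j,w_{j,0}$ and confines each $w_{j,1}$ to one of these intervals. Fix a cell that contains a typical point, and let the variables $\xi_j=w_{j,1}$ be independent and uniform in it.

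We will show that the conclusion fails with probability $\exp(-\Omega(n^{7/6}))$ in this cell. By Fubini's theorem, the typical points where it fails then have Lebesgue measure $\exp(-\Omega(n^{7/6}))$. This suffices, since the true joint density is at most $e^{O(n)}$. The set $E$ will be determined by the scores and a subset of $\{0,1\}^n$, so it can be chosen measurably.

*Step 1: A family of instances.* Apply Lemma 1 at the typical point. Use part (a) on an initial run of segments, called the *head*, of total length $(\kappa/\tau+o(1))n$. Use part (b) on the remaining segments, called the *tail*. Let $\mathcal W\subseteq\{0,1\}^n$ be the product of the chosen sets. For $1\le i\le n+1$, define:

- $N_i$, the product of the sizes of the chosen sets over the segments that meet $[i,n]$;
- $g_i=e^{\tau l_i}$, where $l_i$ is the total length of the head segments that meet $[i,n]$;
- $R_i=N_i/g_i$.

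Thus $|\mathcal W|=N_1$, and at most $N_i$ members of $\mathcal W$ share given values before position $i$. Slopes are exponentially small in the word length, so the set chosen for a head segment $I$ has size at least $e^{\tau|I|}$. Hence $R_i\ge1$.

The tail has length $(\kappa/\rho+o(1))n$, so its set sizes have product at least $e^{\kappa n-o(n)}$. By moving $o(n)$ positions from the head to the tail, we make this product at least $g_1$. If $g_{i'}>1$, then $i'$ lies in the head, and so $R_{i'}\ge g_1\ge g_i$ for every $i$. In summary,

$$g_1=e^{\kappa n+o(n)},\qquad\text{and}\qquad g_{i'}>1\ \Rightarrow\ R_iR_{i'}\ge N_i\ \text{ for all } i.\tag{3}$$

*Step 2: Close scores are unlikely.* By Lemma 1, F1 and F2, every $\mathbf x\in\mathcal W$ satisfies $\|x_1\ldots x_{i-1}\|\ge e^{-o(n)}R_i/R_1$ throughout the cell. The incomplete segment costs only a factor $e^{O(n/k)}$.

Let $z_i(\mathbf x)=w_{i,x_i}+f_{x_{i+1}\ldots x_n}(0)$. Suppose that an arbitrary instance $\mathbf y$ first differs from $\mathbf x\in\mathcal W$ at position $i$. By the mean value theorem, $|L(\mathbf x)-L(\mathbf y)|\le\delta$ implies

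$$|z_i(\mathbf x)-z_i(\mathbf y)|\le e^{o(n)}\,\delta R_1/R_i.\tag{4}$$

The difference on the left is $\pm\xi_i$ plus a function of $\xi_{i+1},\ldots,\xi_n$. So Equation 4 is an event of level $i$, with $\beta_i=e^{o(n)}\delta R_1/R_i$.

*Step 3: The set $E$.* Attach to each $\mathbf x\in\mathcal W$ the interval $(L(\mathbf x),L(\mathbf x)+1/N_1]$. Let $E$ be the union of these intervals, with all scores removed.

For each pair of distinct members of $\mathcal W$, form a test from the sure event and Equation 4 with $\delta=1/N_1$. Here $\beta_i\le e^{o(n)}/N_i$, so the total weight is at most $N_1e^{o(n)}$. Apply Lemma 2 with $K=\exp(n^{2/3})$.

Some $N_12^{-\sqrt n}$ or more members of $\mathcal W$ agree on the resulting set $Y$. Among them, at most $N_1e^{o(n)}$ pairs have scores within $1/N_1$. By Turán's theorem, at least $N_1e^{-o(n)}$ of them have pairwise disjoint intervals. Hence $|E|\ge e^{-o(n)}$.

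*Step 4: Choosing where to cut an order.* From now on, let $K=e^{\epsilon n}$. For a set $A$ of positions, let $d(\mathbf x,A,i)$ count the members of $\mathcal W$ that agree with $\mathbf x$ outside $A\cap[i,n]$. Say that $A$ is *light* for $\mathbf x\in\mathcal W$ if $d(\mathbf x,A,i)\le KR_i$ for all $i$.

Suppose that neither $A$ nor its complement $B$ is light for $\mathbf x$, with witnesses $i$ and $i'$. By symmetry, assume $i\le i'$. Since $d(\mathbf x,B,i')\le N_{i'}$, we must have $g_{i'}>1$. Equation 3 then gives

$$d(\mathbf x,A,i)\,d(\mathbf x,B,i)>K^2R_iR_{i'}\ge K^2N_i.$$

On the other hand, $\sum_{\mathbf x\in\mathcal W}d(\mathbf x,A,i)\,d(\mathbf x,B,i)\le N_1N_i$. Indeed, the two instances counted by such a product agree before $i$, and together they determine $\mathbf x$. So there are at most $nN_1/K^2$ instances for which neither set is light.

A *cut* is a pair $(A,B)$ of disjoint sets that cover all positions but one. An order has $n$ cuts $(A_j,B_j)$, consisting of the positions before and after its $j$-th feature. Let $\mathcal W_{AB}$ contain the members of $\mathcal W$ for which both $A$ and $B$ are light.

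Given an order and $\mathbf x\in\mathcal W$, take the largest $j$ for which $A_j$ is light. It exists because $A_1$ is empty. If $B_j$ is not light, then $j<n$, and neither $A_{j+1}$ nor its complement $B_j$ is light. Hence all but $n^2N_1/K^2$ members of $\mathcal W$ lie in $\mathcal W_{AB}$ for some cut of the order.

*Step 5: Conflicts are rare.* Fix a cut. Consider an ordered pair of distinct instances $\mathbf x,\mathbf x'\in\mathcal W_{AB}$ that agree at the omitted position. Their *hybrid* $\mathbf y$ equals $\mathbf x'$ on $B$ and $\mathbf x$ elsewhere. The pair is a *conflict* if the scores of $\mathbf x,\mathbf x',\mathbf y$ are pairwise within $1/R_1$.

Let $i$ be the first position where $\mathbf x$ and $\mathbf x'$ differ. Let $i'>i$ be their first difference on the other side of the cut, or $n+1$ if there is none. If $i'\le n$, then $\mathbf y$ first differs from one of $\mathbf x,\mathbf x'$ exactly at $i'$. So by Step 2 with $\delta=1/R_1$, a conflict passes a test with levels $i<i'$ and weight $e^{o(n)}/(R_iR_{i'})$.

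For fixed $\mathbf x,i,i'$, there are at most $KR_iR_{i'}$ choices of $\mathbf x'$. If $g_{i'}>1$, this follows from Equation 3. If $g_{i'}=1$, the segments that meet $[i',n]$ can be filled in $N_{i'}=R_{i'}$ ways. Replacing those segments of $\mathbf x'$ by those of $\mathbf x$ gives a member of $\mathcal W$ that differs from $\mathbf x$ only within $[i,n]$, and only on the side containing $i$. By lightness, there are at most $KR_i$ such members.

The total weight is therefore at most $KN_1e^{o(n)}$. Apply Lemma 2 to each of the at most $n2^n$ cuts. The total failure probability is $\exp(-\Omega(n^{3/2}))$. For each cut, we obtain a set $Y_{AB}$ such that at most $K^3N_1e^{o(n)}$ conflicts join instances that agree on $Y_{AB}$. Call an instance *crowded* if it belongs to more than $K^4$ of these conflicts. Each cut has at most $N_1e^{o(n)}/K$ crowded instances.

*Step 6: The rank bound.* The rest of the argument is deterministic. Fix an order $\pi$, and let $S=e^{\kappa n}/K^5$. Call an instance *good* if it is an uncrowded member of $\mathcal W_{AB}$ for some cut of $\pi$. By Steps 4 and 5, all but $N_1e^{o(n)}/K$ members of $\mathcal W$ are good.

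Take $t<t'$ in $E_\pi$ with $t'-t\le1/R_1$. Fix a cut of $\pi$ and a value for its omitted position. Form the 0/1 matrix of the condition $L\ge t$, with rows indexed by instantiations of $A$ and columns by instantiations of $B$. A row is determined by the ODD node reached after reading $A$, so there are at most $S+2$ distinct rows. The same holds for $t'$. The difference of the two matrices is the matrix of the condition $t\le L<t'$, which thus has rank at most $2S+4$.

Group the good instances with scores in $[t,t')$ by their cut and by their values on $Y_{AB}$ and the omitted position. There are at most $n2^{\sqrt n+1}$ groups. Each group has a conflict-free subset containing at least a $1/(K^4+1)$ fraction of it. In this subset, no hybrid of two distinct members has its score in $[t,t')$. Its rows and columns therefore form an identity submatrix. So the number of good instances with scores in $[t,t')$ is at most

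$$n2^{\sqrt n+1}(K^4+1)(2S+4)=e^{\kappa n+o(n)}/K.$$

*Step 7: The measure of $E_\pi$.* Partition $J$ into $O(R_1)$ windows of length at most $1/R_1$. Call $\mathbf x\in\mathcal W$ *caught* if $t\le L(\mathbf x)<t'$ for two points $t,t'\in E_\pi$ in the same window. Since $\mathcal W$ is finite, one pair $t,t'$ per window catches all such instances. By Step 6 and $R_1e^{\kappa n}=N_1e^{o(n)}$, at most $N_1e^{o(n)}/K$ instances are caught.

Within a window, every point of $E_\pi$ that is more than $1/N_1$ above the infimum of $E_\pi$ there lies in the interval attached to a caught instance. Hence

$$|E_\pi|\le e^{o(n)}/K+O(R_1/N_1)\le e^{-\epsilon n+o(n)}.\qquad\square$$

**Proof of Theorem 3** It suffices to prove the theorem with $6\epsilon$ in place of $\epsilon$, for $\epsilon<\kappa/5$. Let $d$ be a constant, chosen below, and let $\ell$ be the largest multiple of $d$ not exceeding $\epsilon n/2$. Apply Lemma 3 to the last $n-\ell$ levels, and condition on values of these levels for which $E$ exists. For large $n$, every order $\pi$ has $2^\ell|E_\pi|\le e^{-\epsilon n/2}$.

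Let $m=\lceil\sqrt n\rceil$. Call $t$ *popular* if $t\in f_{\mathbf u}(E)$ for at least $2^m$ words $\mathbf u$ on $[1,\ell]$.

*Few popular thresholds have small ODDs.* Suppose that $t$ is popular and has an ODD of size at most $e^{(\kappa-6\epsilon)n}\le e^{(\kappa-5\epsilon)(n-\ell)}$. Let $\pi$ be the order that this ODD induces on the last $n-\ell$ features. If $t=f_{\mathbf u}(y)$ with $y\in E$, then fixing $\mathbf u$ leaves the decision function of the shorter chain at threshold $y$, or its negation. Here we use that $y$ is not a score of the shorter chain. Fixing features and negating do not increase ODD size, so $y\in E_\pi$. Thus $t\in f_{\mathbf u}(E_\pi)$ for at least $2^m$ words.

Descend the prefix tree of these words, always taking the larger branch. The path branches at least $m$ times. This gives words $\mathbf u_0,\ldots,\mathbf u_m$ and positions $i_1<\cdots<i_m$ such that $\mathbf u_r$ first differs from $\mathbf u_0$ at $i_r$. Let $\xi_r$ be the weight at level $i_r$ that $\mathbf u_0$ does not use.

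Fix $\pi$, these words, and all parameters other than $\xi_1,\ldots,\xi_m$. The condition $t\in f_{\mathbf u_0}(E_\pi)$ involves none of the $\xi_r$, and confines $t$ to a set of measure at most $|E_\pi|$. The condition $t\in f_{\mathbf u_r}(E_\pi)$ does not involve $\xi_1,\ldots,\xi_{r-1}$. Given $t,\xi_{r+1},\ldots,\xi_m$, it confines $-\xi_r$ to a translate of $f_{\mathbf z}(E_\pi)$, where $\mathbf z$ is the part of $\mathbf u_r$ after $i_r$. This set also has measure at most $|E_\pi|$.

Integrate over $\xi_1,\ldots,\xi_m,t$ in this order, and then over the other parameters. Summing over orders and words, the expected measure of the popular thresholds with small ODDs is at most

$$n!\,e^{O(n)}\big(e^{-\epsilon n/2}\big)^{m+1}=o(1).$$

*Many thresholds are popular.* Cut $[1,\ell]$ into groups of $d$ levels. In group $j$, choose $\mathcal U_j$ by Lemma 1(a), using a fixed rule that depends only on that group. Let

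$$\gamma_j=|\mathcal U_j|\min_{\mathbf u\in\mathcal U_j,\,y\in J}|f'_{\mathbf u}(y)|.$$

The $\gamma_j$ are independent and identically distributed, and $\mathbb E\ln\gamma_j\ge\tau d-o(d)$. Choose $d$ so that this mean exceeds 1. By the strong law, there is a $c_1>0$, independent of $n$ and $\epsilon$, such that the event

$$\mathcal G:\quad\gamma_1\cdots\gamma_j\ge c_1e^j\ \text{ for all } 0\le j\le\ell/d$$

has probability at least $1-\eta/4$.

Draw $\mathbf u$ uniformly from $\prod_j\mathcal U_j$ and $y$ uniformly from $E$. Write the density of $f_{\mathbf u}(y)$ as $\psi=\sum_{\mathbf u}\psi_{\mathbf u}$, where $\psi_{\mathbf u}$ is the contribution of $\mathbf u$. On $\mathcal G$ we have

$$\psi_{\mathbf u}\le\frac1{c_1e^{\ell/d}|E|}=e^{-\Omega(n)}.\tag{5}$$

So the diagonal terms contribute $o(1)$ to $\int\psi^2$.

Now let $\mathbf u,\mathbf u'$ first differ at position $i$, which lies in group $r$. Let $\Phi_{\mathbf u\mathbf u'}$ be the inner product of the density of $w_{i,u_i}+f_{u_{i+1}\ldots u_\ell}(y)$ with the corresponding density for $\mathbf u'$. As a function of $w_{i,1}-w_{i,0}$, this inner product has integral 1. That difference has a bounded density, so $\Phi_{\mathbf u\mathbf u'}$ has expectation $O(1)$ given the other levels. A change of variables through the common prefix gives

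$$\int\psi_{\mathbf u}\psi_{\mathbf u'}\le O(1)\,\Phi_{\mathbf u\mathbf u'}\prod_{j<r}\frac{|\mathcal U_j|}{\gamma_j}\prod_j|\mathcal U_j|^{-2}.$$

The sum over all pairs that first differ in group $r$ is therefore at most $O(V_r)/(\gamma_1\cdots\gamma_{r-1})$. Here $V_r$ is the sum, over all pairs of distinct words on group $r$, of the average of $\Phi$ over their continuations in the later sets $\mathcal U_j$. There are at most $4^d$ such pairs, and the later sets are independent of group $r$. Hence $\mathbb EV_r=O(1)$.

Summing over $r$ gives $\mathbb E[1_{\mathcal G}\int\psi^2]\le c_2$ for large $n$, where $c_2$ is independent of $n$ and $\epsilon$. So with probability at least $1-\eta/2$, the event $\mathcal G$ holds and $\int\psi^2\le4c_2/\eta$.

By Equation 5, the unpopular thresholds then carry $\psi$-mass at most $2^m|J|e^{-\Omega(n)}=o(1)$. By the Cauchy–Schwarz inequality, the popular thresholds have measure at least $(1-o(1))\eta/(4c_2)$. Combining this with the first part and Markov's inequality, we may take $c=\eta/(8c_2)$. □

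**Proof of Theorem 4** Let $\Lambda_j$ be the union of the intervals $f_{\mathbf u}(J)$ over the words on $[1,j]$. These intervals are nested along each sequence of feature values, and their lengths tend to zero. By König's lemma, $\Lambda=\bigcap_j\Lambda_j$.

If $t\notin\Lambda_j$, then the first $j$ features determine the decision, in the same way for all $n\ge j$. This proves part 1. Part 2 follows from $|\Lambda_j|=O(Z_{[1,j]}(1))$.

Now let $\tau>0$. Theorem 2, Markov's inequality and the Borel–Cantelli lemma give $\limsup\frac1n\ln S_n(t)\le\kappa$ for almost every $t$.

Let $\mathcal H_0$ be the set of $t$ with $\limsup\frac1n\ln S_n^*(t)\ge\kappa$. Let $\mathcal H_j\subseteq J$ be the same set for the chain with its first $j$ levels deleted. Apply Theorem 3 with $\eta=\frac12$ and with $\epsilon$ tending to zero slowly. The reverse Fatou lemma gives $\mathbb E|\mathcal H_0|\ge c/2$. The sequence $|\mathcal H_j|$ is stationary and ergodic, so almost surely it exceeds $c/4$ infinitely often.

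For a word $\mathbf u$ on $[1,j]$, fixing features as in the previous proof shows that $f_{\mathbf u}(\mathcal H_j)\subseteq\mathcal H_0$ up to countably many points. So by F1, for infinitely many $j$, the set $\mathcal H_0$ fills at least a $c/(4D^2|J|)$ fraction of every interval $f_{\mathbf u}(J)$. In particular, $|\mathcal H_0|>0$, and $\mathcal H_0\subseteq\Lambda$ by part 1.

Every $t\in\Lambda$ lies in arbitrarily short intervals of this kind, so it is not a density point of $\Lambda\setminus\mathcal H_0$. By the Lebesgue density theorem, $|\Lambda\setminus\mathcal H_0|=0$. □

**Proof of Theorem 5** Let $m_j(t)$ be the expected number of words $\mathbf u$ on $[1,j-1]$ with $t\in f_{\mathbf u}(\phi_j(\mathbb R))$. All other such words have constant subclassifiers, so $\mathbb ES_n(t)\le\sum_jm_j(t)$.

The logarithm of a ratio of two independent uniform variables has density $e^{-|z|}/2$. This applies to each weight $w_{j,x}$. It also applies to each endpoint of $\phi_1(\mathbb R)$, namely $\ln\frac{a_1}{b_1}$ and $\ln\frac{1-a_1}{1-b_1}$. The endpoints have opposite signs, so $m_1(t)=e^{-|t|}$. Conditioning on the first level gives

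$$m_{j+1}(t)=\mathbb E\Big[1_{t\in\phi_1(\mathbb R)}\sum_{x}m_j\big(\phi_1^{-1}(t)-w_{1,x}\big)\Big].$$

Suppose $m_j\le g$, where $g$ is even and non-increasing in $|t|$. The convolution of $g$ with $e^{-|z|}$ has the same two properties. The weights are independent of $\phi_1$, and $|\phi_1^{-1}(t)|\ge|t|$. Hence

$$m_{j+1}(t)\le(\mathcal Tg)(t):=e^{-|t|}\int g(z)e^{-|t-z|}\,dz,$$

and $\mathcal Tg$ is again even and non-increasing in $|t|$. For $g(t)=e^{-|t|}$, we have $(\mathcal Tg)(t)=(1+|t|)e^{-2|t|}\le g(t)$, and

$$(\mathcal T^2g)(t)\le e^{-|t|}\int(1+|z|)e^{-3|z|}\,dz=\tfrac89\,g(t).$$

Since $\mathcal T$ is linear and positive, $\sum_jm_j\le2g\sum_{r\ge0}(8/9)^r=18g$. □

**Proof of Theorem 6** By F2, it suffices to show that $Z_{[1,n]}(1)$ grows or decays exponentially, as claimed, when every level equals the symmetric point.

Let $w=\ln\frac{1-\nu}{\nu}$. The two maps are $f_1(y)=\phi(y+w)$ and $f_0(y)=-f_1(-y)$, and both are increasing. Let $y^*>0$ be the fixed point of $f_1$, and let $J^*=[-y^*,y^*]$. Then $f_1(J^*)=[\phi(w-y^*),y^*]$, and $f_0(J^*)$ is its mirror image. The interval between $\pm\phi(w-y^*)$ is covered twice if $y^*>w$, and is not covered if $y^*<w$. The rest of $J^*$ is covered once.

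By F1, there is a $c>0$ such that each further level multiplies $\sum_{\mathbf u}|f_{\mathbf u}(J^*)|$ by at least $1+c$ in the first case, and by at most $1-c$ in the second. This sum is within a constant factor of $Z_{[1,n]}(1)$.

Since $f_1$ is a contraction, $y^*-w$ has the sign of $\phi(2w)-w$. With $r=e^w$, this is the sign of

$$(1-\zeta)r^2+\zeta-r(\zeta r^2+1-\zeta)=(r-1)\big(r-\zeta(r+1)^2\big).$$

Finally, $r>1$ and $r/(r+1)^2=\nu(1-\nu)$. □

**Proof of Theorem 7** Suppose that all $|w_{j,x}|\le\delta$. With zero weights, every word has slope $\prod_j|a_j-b_j|$. By F2 and the strong law, $P(s)=\ln2+s(\ln\lambda+O(\delta))$. So $\tau=\ln(2\lambda)+O(\delta)$. If $\lambda>\frac12$ and $\delta$ is small, then $P(s)\ge(1-s)\ln2$, with equality at $s=0$. Hence $\rho=\ln2$, and the formula for $\kappa$ follows. □
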